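# The Limits of the Barycentric Decomposition Method: From the Single Machine Scheduling Polytope to Inscribed Zonotopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoeksma, Manthey and Uetz write a point of the single machine scheduling polytope as a convex combination of vertices by working inside one cell of a subdivision. The cell of a vertex is the convex hull of the centers of the faces containing it. They ask whether their algorithm extends to arbitrary zonotopes. We determine exactly how far the subdivision extends: the cells of a zonotope form a subdivision if and only if every irreducible factor of dimension at least three is inscribed in an ellipsoid. Among unimodular zonotopes with arbitrary edge lengths, this leaves only products of scheduling polytopes, up to affine equivalence. Outside this class the cells need not even have a short description. We construct graphical zonotopes of dimension $d$, with $O(d)$ generators, that have a cell of extension complexity $2^{\Omega(d/\log d)}$. Whenever the cells do form a subdivision, we give a combinatorial decomposition algorithm.

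## Introduction

Every face $F$ of a zonotope $Z$ has a center of symmetry $c(F)$. For a vertex $v$ of $Z$, define the *cell*

$$Z_v:=\operatorname{conv}\{c(F)\mid v\in F\}.$$

The cells cover $Z$, and each center in this formula is the average of $v$ and a vertex of $Z$. So a point can be written as a convex combination of vertices of $Z$ by first decomposing it inside a cell. Hoeksma, Manthey and Uetz [8] turn this into an $O(n^2)$ algorithm for the single machine scheduling polytope with $n$ jobs. Their key observation is that the cells of this polytope form a polyhedral subdivision and have only $2(n-1)$ facets each. We ask which zonotopes behave in this way.

*Motivation.* Decompositions into vertices convert fractional solutions into lotteries, for instance in mechanism design. The question left open in [8] is whether the algorithm generalizes to all zonotopes, or at least to those of other combinatorial problems. The missing ingredient named there is an explicit description of the faces of the subdivision. We show that for most zonotopes there is no such subdivision to describe, because the cells overlap. This already happens when one generator of the three-dimensional permutahedron is lengthened.

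*Related Work & Preliminaries.* The algorithm of [8] implements a general method of Grötschel, Lovász and Schrijver [7], and extends an algorithm of Yasutake et al. [13] for the permutahedron. Artstein-Avidan, Falah and Slomka [2] study the polytopes $Z$ that are covered by their half-size copies $(v+Z)/2$, a class that contains all zonotopes.

Closest to our work is the study of inscribed zonotopes by Manecke and Sanyal [9]. They show that these zonotopes are simple and that the class is closed under taking faces and projecting along edges. They conjecture that, in rank at least three, the associated arrangements are combinatorially restrictions of reflection arrangements. Their structural results start from an inner product, whereas our task is to produce one. Lemmas 1 and 2 below recover their closure and simplicity statements without it.

We also use the graph of a chamber of a simplicial arrangement, as in Cuntz and Mücksch [5], and the cyclic products of a Cartan matrix, as in Vinberg [12]. Postnikov, Reiner and Williams [10, Prop. 5.2] show that a graphical zonotope is simple exactly when all blocks of the graph are complete.

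*Contribution & Main Ingredients.* Our main result, Theorem 7, says that the cells of $Z$ form a subdivision if and only if every irreducible factor of $Z$ of dimension at least three is inscribed in an ellipsoid. The same condition characterizes when all cells are combinatorial cubes. Three further results complete the picture.

- Among unimodular zonotopes with arbitrary edge lengths, the condition holds only for affine copies of products of scheduling polytopes (Theorem 8).
- There are graphical zonotopes of dimension $d$ with $O(d)$ generators in which one cell requires $2^{\Omega(d/\log d)}$ inequalities, even with auxiliary variables (Theorem 9). This uses a bound of Göös, Jain and Watson [6].
- If the cells form a subdivision and there are $m$ generators, then after polynomial preprocessing any point can be decomposed with $O(md^2)$ arithmetic operations (Theorem 10).

The negative results concern the cells on which the method relies. They are not lower bounds for every decomposition algorithm.

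The proof of the main result has two steps. First, the cells form a subdivision exactly when the midpoints of each class of parallel edges lie in a hyperplane. Second, for irreducible zonotopes of dimension at least three, this property forces an ellipsoid. The second step is a discrete counterpart of the classical characterizations of ellipsoids by midpoints of parallel chords and by planar shadow boundaries; see [11]. Here only the finitely many edge directions are available. We construct local inner products, record their disagreements as signs, and exclude every nonzero sign pattern with Euler's formula. The strategy is modeled on Cauchy's proof of the rigidity of convex polyhedra [1].

## 1. The Single Machine Scheduling Polytope

Let $p_1,\dots,p_n>0$ be processing times with sum $P$. For a schedule without idle time, let $x_j$ be the moment at which job $j$ is half done. The scheduling polytope $Q$ is the convex hull of these $n!$ vectors. It is a zonotope [8], namely

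$$Q=\frac P2\,\mathbf 1+\sum_{a<b}[-1,1]\cdot\frac{p_b\mathbf e_a-p_a\mathbf e_b}{2}. \tag{1}$$

Two properties of $Q$ will guide us. First, an edge of $Q$ exchanges two consecutive jobs $a,b$, and its midpoint satisfies $x_a=x_b$. So the midpoints of parallel edges lie in a hyperplane. Second, integrating $(t-P/2)^2$ over $[0,P]$ one job at a time shows that every vertex satisfies

$$\sum_j p_j\Big(x_j-\frac P2\Big)^2=\frac1{12}\Big(P^3-\sum_jp_j^3\Big).$$

So $Q$ is *inscribed* in an ellipsoid, meaning that all its vertices lie on the boundary of the ellipsoid.

## 2. Zonotopes

Let $Z=\sum_{i=1}^m[-z_i,z_i]$, where the $z_i$ are nonzero, pairwise non-parallel, and span a $d$-dimensional space $V$. We call the vectors $\pm z_i$ *generators*. Faces are nonempty, and $Z$ itself is a face. The face $F$ on which a linear functional $h$ is maximal has center

$$c(F)=\sum_i\operatorname{sgn}(h(z_i))\,z_i .$$

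We treat $F$ as a zonotope in its own right by moving its center to the origin.

For a vertex $v$ exposed by $h$, let $R(v)$ be the set of generators $z$ with $h(z)>0$. Let $\Delta(v)\subseteq R(v)$ consist of those $z$ for which $[v-2z,v]$ is an edge. Both sets generate the cone spanned by $v-Z$.

Projecting along a generator $z$ gives a zonotope $Z/z$. Its faces correspond bijectively to the faces of $Z$ parallel to $z$. In particular, its vertices correspond to the *$z$-edges*, the edges parallel to $z$. Since the graph of $Z/z$ is connected, any two $z$-edges are linked by a sequence of $z$-edges in which consecutive ones are opposite in a 2-face.

We call $Z$ *reducible* if $V=V_1\oplus V_2$ with $V_1,V_2\ne0$ and all generators in $V_1\cup V_2$. Every zonotope is a product of irreducible factors.

**Definition 1 (flat zones).** A zonotope has *flat zones* if, for every generator $z$, the midpoints of the $z$-edges lie in a hyperplane.

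These midpoints form a centrally symmetric set that projects onto the vertex set of $Z/z$. So the hyperplane is unique, contains $0$, and does not contain $z$. We write it as $\ker\varphi_z$, normalized by $\varphi_z(z)=1$. We identify $Z/z$ with the image of $Z$ under $\pi_z(x):=x-\varphi_z(x)z$.

**Lemma 1.** *Let $Z$ have flat zones.*

*(a) If $v$ is a vertex and $z\in R(v)$, then $\varphi_z(v)\ge1$.*

*(b) If $h$ exposes the face $F$, then $\operatorname{sgn}\varphi_z(c(F))=\operatorname{sgn}h(z)$ for every generator $z$.*

*(c) All faces of $Z$ and all projections $Z/z$ have flat zones. Up to scaling, their functionals are restrictions of those of $Z$.*

PROOF. (a) The set $\pi_z(Z)$ is the convex hull of the midpoints of the $z$-edges. Hence $Z$ contains $\pi_z(v)+z=v+(1-\varphi_z(v))z$. A functional exposing $v$ is positive on $z$, so $1-\varphi_z(v)\le0$.

(b) If $h(z)=0$, then $c(F)$ is an average of midpoints of $z$-edges. If $h(z)>0$, then (a) applies to all vertices of $F$. The remaining case follows from $\varphi_{-z}=-\varphi_z$.

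(c) For faces this is immediate. An edge of $Z/z$ is the image of a 2-face $G$ parallel to $z$ and to another generator $y$, and its midpoint is $c(G)$. Parallel edges come from parallel 2-faces, so by (b) their midpoints lie in $\ker\varphi_y$. Finally, (b) with $h(z)=0\ne h(y)$ shows that $\varphi_y$ does not vanish on $\ker\varphi_z$. □

When a vertex $v$ is fixed, we denote the elements of $\Delta(v)$ by $z_1,z_2,\dots$ and put

$$\varphi_i:=\varphi_{z_i},\qquad A:=(\varphi_i(z_j))_{i,j},\qquad a_{ij}:=-\varphi_i(z_j)\quad(i\ne j).$$

Note that $\varphi_i(v)=1$, because $v-z_i$ is the midpoint of a $z_i$-edge.

**Lemma 2.** *Let $Z$ have flat zones and let $v$ be a vertex. Then $a_{ij}\ge0$, all principal minors of $A$ are positive, and $A^{-1}\ge0$. In particular, $\Delta(v)$ is a basis, so $Z$ is simple. Moreover, $a_{ij}=0$ if and only if the 2-face spanned by $z_i,z_j$ at $v$ is a parallelogram.*

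PROOF. Lemma 1(a) at the vertex $v-2z_j$ gives $1+2a_{ij}\ge1$. Since $0$ is interior to $Z$, we can write $v=\sum_j\lambda_jz_j$ with all $\lambda_j>0$, and then $A\lambda=\mathbf 1$. A matrix with nonpositive off-diagonal entries that maps a positive vector to a positive vector has positive principal minors and a nonnegative inverse [3, Ch. 6]. As $A$ is nonsingular, the $z_j$ are independent.

Let $G$ be the 2-face in question. The vector $u=v-z_i-c(G)$ is the sum of the generators in $R(v)\setminus\{z_i\}$ that are parallel to $G$. So $u=\alpha z_i+\beta z_j$ with $\beta>0$, and $\alpha=0$ exactly if $G$ is a parallelogram. From $\varphi_i(u)=0$ we get $a_{ij}=\alpha/\beta$. □

The *diagram* $\Gamma(v)$ is the graph on $\{1,\dots,d\}$ in which $i$ and $j$ are adjacent if $a_{ij}>0$. The faces at $v$ correspond to the subsets of $\{1,\dots,d\}$, and their diagrams are the induced subgraphs.

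Let $\pi=\pi_{z_i}$. At the vertex $v-z_i$ of $Z/z_i$, the edge directions are $\pi z_j=z_j+a_{ij}z_i$ for $j\neq i$. They satisfy

$$\varphi_j(\pi z_j)=1-a_{ij}a_{ji}>0,\qquad \varphi_j(\pi z_k)=-(a_{jk}+a_{ji}a_{ik})\quad(k\ne j). \tag{2}$$

Thus projecting along $z_i$ deletes $i$ from the diagram and makes its neighbors pairwise adjacent.

**Lemma 3.** *Let $Z$ have flat zones and let $v$ be any vertex. Then $Z$ is irreducible if and only if $\Gamma(v)$ is connected. In that case every $Z/z$ is irreducible as well.*

PROOF. Edges from different factors span parallelograms, so a reducible zonotope has disconnected diagrams.

Conversely, let $\Delta(v)$ split into nonempty parts $\Delta_1,\Delta_2$ with no adjacency between them, and let $V_1,V_2$ be their spans. Move to a neighbor $v'=v-2z$, say with $z\in\Delta_1$. The 2-faces through the edge $vv'$ show that $\Delta(v')$ consists of $\Delta_2$ and a basis of $V_1$. For $y\in\Delta_2$ the functional $\varphi_y$ vanishes on $V_1$, so $\Gamma(v')$ splits in the same way. The splitting therefore reaches every vertex, and all generators lie in $V_1\cup V_2$.

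The last claim follows from (2). □

## 3. Barycentric Subdivision

The simplices spanned by the centers of chains of faces triangulate $Z$, and each of them lies in a cell. So the cells are full-dimensional and cover $Z$. The next lemma says when they fit together. It extends Lemmas 3 and 4 of [8].

**Lemma 4.** *The following are equivalent.*

*(i) The cells of $Z$ have pairwise disjoint interiors.*

*(ii) Every cell is combinatorially a $d$-cube.*

*(iii) $Z$ has flat zones.*

*In this case the cells are the pieces into which the hyperplanes $\ker\varphi_z$ cut $Z$, so they form a polyhedral subdivision, and*

$$Z_v=\Big\{v-\sum_{i=1}^dy_iz_i\ \Big|\ y\ge0,\ Ay\le\mathbf 1\Big\}. \tag{3}$$

PROOF. We first show that each of (i) and (ii) implies:

(∗) For every edge $e$, the centers of the faces containing $e$ lie in a hyperplane.

Let $e=vv'$. Under (i), a hyperplane separating $Z_v$ from $Z_{v'}$ has this property, since the centers belong to both cells.

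Now assume (ii). The polytopes $Z_v$ and $Z$ have the same tangent cone at $v$. So the faces of $Z_v$ through $v$ are the sets

$$Z_v\cap F=\operatorname{conv}\{c(G)\mid v\in G\subseteq F\},\qquad F\ni v.$$

In the cube $Z_v\cap F$, the vertex opposite to $v$ lies in no proper face through $v$, so it is $c(F)$. For $F\supseteq e$, these opposite vertices lie in a common facet of the cube $Z_v$. This gives (∗).

Assume (∗), and let $L_e$ be the hyperplane for $e$. It is the affine hull of the centers of any maximal chain of faces from $e$ to $Z$. If $e$ and $e'$ are opposite in a 2-face $G$, then $c(e')=2c(G)-c(e)$, and a chain through $G$ shows that $L_e=L_{e'}$. Hence $L_e$ is the same for all parallel edges, which is (iii).

Assume (iii). By Lemma 1(b), $Z_v$ lies in the cone

$$C_v:=\{x\mid\varphi_z(x)\ge0\text{ for all }z\in R(v)\}.$$

These cones have disjoint interiors, which gives (i). Since the cells cover $Z$, it also gives $Z_v=Z\cap C_v$.

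Let $K$ be the right-hand side of (3). It is bounded because $A^{-1}\ge0$. The constraint $(Ay)_i\le1$ says that $\varphi_i\ge0$. It cannot be tight together with $y_i\ge0$, since $y_i=0$ implies $(Ay)_i\le0$. So a vertex of $K$ satisfies, for some set $I$,

$$(Ay)_i=1\quad(i\in I),\qquad y_i=0\quad(i\notin I).$$

By Lemma 2 this system has a unique solution. The center of the face spanned by $I$ at $v$ solves it and lies in $K$. Thus $K=Z_v$, and $K$ has the vertex-facet incidences of a cube. □

## 4. From Flat Zones to Ellipsoids

**Definition 2 (adapted form).** Let $Z$ have flat zones. An inner product $B$ on $V$ is *adapted* to a vertex $v$ if $B(z,\cdot)=B(z,z)\,\varphi_z$ for all $z\in\Delta(v)$. The vertex is *plain* if such a form exists, and *twisted* otherwise.

An adapted form is determined by the numbers $\omega_i=B(z_i,z_i)>0$, which must satisfy $\omega_ia_{ij}=\omega_ja_{ji}$. Conversely, any such numbers define a symmetric form, and it is positive definite by Lemma 2. Hence $v$ is plain if and only if

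$$a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ki_1}=a_{i_2i_1}a_{i_3i_2}\cdots a_{i_1i_k} \tag{4}$$

for all cycles of $\Gamma(v)$. It suffices to check chordless cycles. If $Z$ is irreducible, then $\Gamma(v)$ is connected and the adapted form is unique up to scale. We denote it by $B_v$.

We use three direct consequences of the definition. A form adapted to $v$ gives $v$ and its neighbors the same norm. Its restriction to a face at $v$ is adapted to $v$ in that face. Its restriction to $\ker\varphi_i$ is adapted to the vertex $v-z_i$ of $Z/z_i$.

The main case is $d=3$. Until the end of Lemma 6, let $Z$ be irreducible and three-dimensional, with flat zones.

A *flag* $(v,e,F)$ consists of a vertex, an edge and a facet with $v\in e\subset F$. It determines the basis

$$z=v-c(e),\qquad u=c(e)-c(F),\qquad c=c(F).$$

To each flag we assign an inner product, up to scale, in which this basis is orthogonal.

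- If $F$ is a parallelogram, then $\Gamma(v)$ is a path. So $v$ is plain, and we take $B_v$.
- Otherwise, we require the form to be adapted to the vertex $v$ of $F$ on $\operatorname{span}(z,u)$, and to the vertex $c(e)$ of $Z/z$ on $\operatorname{span}(u,c)=\ker\varphi_z$. Both polygons are irreducible. Their adapted forms make $z\perp u$ and $u\perp c$, and they fix the ratios $|z|:|u|$ and $|u|:|c|$. So the form exists and is unique up to scale.

At a plain vertex $v$, all six flags receive $B_v$. In all cases, the restriction of the form to $\ker\varphi_z$ depends, up to scale, only on $e$.

Using the norm of the flag, put

$$\theta(v,e,F):=\frac{|z|^2}{|c(e)|^2},\qquad \eta(v,e,F):=\frac{|c|^2}{|v-c|^2}.$$

Orient the boundary of each facet counterclockwise, as seen from outside. If $e$ runs from $v$ to $v'$ in $F$, let

$$\rho(F,e):=\theta(v,e,F)-\theta(v',e,F).$$

This number vanishes if and only if the forms of the two flags are proportional.

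At a vertex $v$, number the edges so that $e_1,e_2,e_3$ leave $v$ in the facets $F_{12},F_{23},F_{31}$, respectively. Here $F_{ij}$ contains $e_i$ and $e_j$. The numbering is unique up to cyclic shifts. Put

$$\Pi^+:=a_{12}a_{23}a_{31},\qquad \Pi^-:=a_{21}a_{32}a_{13},\qquad \varepsilon(v):=\operatorname{sgn}(\Pi^--\Pi^+).$$

By (4), $v$ is twisted exactly when $\varepsilon(v)\ne0$.

**Lemma 5.** *The following sign rules hold.*

*(a) If the edge $e=vv'$ lies in the facets $F$ and $F'$, then $\rho(F,e)+\rho(F',e)=f+f'$ for numbers $f,f'$ with signs $\varepsilon(v),\varepsilon(v')$.*

*(b) In a parallelogram, $\rho$ vanishes on an edge if and only if it vanishes on the opposite edge.*

*(c) In any other facet, $\rho$ has the same sign on opposite edges. Either it vanishes on all edges, or it changes sign at least eight times around the facet, zeros being ignored.*

*(d) A facet on which $\rho$ vanishes cannot have exactly one twisted vertex.*

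PROOF. (a) Let $e$ leave $v$ in $F$. Take

$$f=\theta(v,e,F)-\theta(v,e,F'),\qquad f'=\theta(v',e,F')-\theta(v',e,F).$$

By symmetry it suffices to treat $f$, which is zero if $v$ is plain. So let $v$ be twisted. Then all $a_{ij}$ are positive. We may assume $e=e_1$, $F=F_{12}$ and $F'=F_{31}$.

Write $\pi=\pi_{z_1}$. On $\ker\varphi_1$, the common form of the two flags satisfies $B(\pi z_j,\cdot)=W_j\varphi_j$ for $j=2,3$, with $W_j>0$. By (2), its symmetry means

$$W_2\,(a_{23}+a_{21}a_{13})=W_3\,(a_{32}+a_{31}a_{12}). \tag{5}$$

On $\operatorname{span}(z_1,z_2)$, the form of $(v,e_1,F_{12})$ has $\omega_1a_{12}=\omega_2a_{21}$. Computing $|\pi z_2|^2$ in both planes gives $\omega_2=W_2$. Hence $|z_1|^2=W_2a_{21}/a_{12}$ for this flag. Likewise $|z_1|^2=W_3a_{31}/a_{13}$ for $(v,e_1,F_{31})$. With (5) we obtain

$$\frac{\theta(v,e_1,F_{12})}{\theta(v,e_1,F_{31})}=\frac{\Pi^-+a_{12}a_{21}a_{13}a_{31}}{\Pi^++a_{12}a_{21}a_{13}a_{31}}.$$

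So $f$ has sign $\varepsilon(v)$.

(b) Let $y,z$ generate the parallelogram $F$. The forms at its four vertices are diagonal in the basis $y,z,c(F)$. Scale them so that $|c(F)|=1$. Then the two ends of a $z$-edge agree on $|y|$, and the two ends of a $y$-edge agree on $|z|$. Now $\rho$ vanishes on a $z$-edge exactly if its ends also agree on $|z|$. This holds for both $z$-edges or for neither.

(c) Place the origin at $c(F)$, and let $F$ have $2k\ge6$ vertices. For a vertex $x$, let $b_x$ be the quadratic form on the plane of $F$ that is adapted to $x$ and has $b_x(x)=1$. Then $b_{-x}=b_x$.

Let $e$ run from $x=u+z$ to $x'=u-z$. The forms $b_x$ and $b_{x'}$ are diagonal in the basis $z,u$, and both equal $1$ at $x$. Therefore

$$b_x-b_{x'}=\gamma_eq_e,\qquad\text{where}\quad q_e(\alpha z+\beta u):=\alpha^2-\beta^2,$$

and $\gamma_e$ has the sign of $\rho(F,e)$. Opposite edges have the same $q_e$ and the same $\gamma_e$. Summing over $k$ consecutive edges gives $\sum_e\gamma_eq_e=0$.

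The tensors $x\otimes x$ span, in cyclic order, the $k$ extreme rays of a pointed three-dimensional cone. The form $q_e$ vanishes at $\pm x,\pm x'$ and is positive at all other vertices of $F$. So the $q_e$ span the extreme rays of the dual cone, again in cyclic order. After positive scaling, they are the vertices of a convex $k$-gon in a plane that avoids $0$.

Complementary arcs of vertices of a convex polygon have disjoint convex hulls. Hence a nontrivial dependence among the $q_e$ has at least four cyclic sign changes. Around $F$ this pattern occurs twice.

(d) If $\rho$ vanishes on $F$, then $\eta$ has the same value at both ends of each edge of $F$. At a plain vertex, it has the same value for both edges of $F$. It remains to show that these two values differ at a twisted vertex $v$, because a cyclic sequence cannot change exactly once.

Let $F=F_{12}$, and scale the forms of both flags so that $\omega_1=a_{21}$ and $\omega_2=a_{12}$. They then agree on $|v-c|$. Write $c=\sum_i\mu_iz_i$. Since $\varphi_1(c)=\varphi_2(c)=0$, the flag with edge $e_1$ has $|c|^2=\mu_3\varphi_3(c)W_3$. The flag with edge $e_2$ has $|c|^2=\mu_3\varphi_3(c)W_3'$, where by (5) and its analogue

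$$W_3=a_{12}\,\frac{a_{23}+a_{21}a_{13}}{a_{32}+a_{31}a_{12}},\qquad W_3'=a_{21}\,\frac{a_{13}+a_{12}a_{23}}{a_{31}+a_{32}a_{21}}.$$

Over the common denominator, $W_3-W_3'$ has numerator $(1-a_{12}a_{21})(\Pi^+-\Pi^-)$, which is nonzero. □

**Lemma 6.** *An irreducible three-dimensional zonotope with flat zones has an inner product that is adapted to all its vertices.*

PROOF. The normal fan of $Z$ cuts a sphere in $V^*$ into a triangulation $T$ by great circles. Its nodes, arcs and triangles correspond to the facets, edges and vertices of $Z$. So triangles are plain or twisted and carry the sign $\varepsilon$. For an arc $XY$, write $\rho(X,Y)$ for the value of $\rho$ on the facet $X$ and the edge $XY$. Opposite edges of a facet correspond to arcs that leave its node in opposite directions.

Call a node *square* if its facet is a parallelogram. Call any other node *round* if $\rho$ vanishes on its facet, and *rough* otherwise.

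Since diagrams are connected, square nodes are pairwise non-adjacent. They lie only in plain triangles. Also, no node is adjacent to two antipodal nodes. Otherwise some great circle would carry only four nodes, and some $Z/z$ would be a parallelogram, contrary to Lemma 3.

Call an arc *active* if it is a side of a twisted triangle or $\rho$ is nonzero at one of its ends. If no arc is active, then all vertices are plain and adjacent vertices have proportional forms, which proves the lemma. So assume that the graph of active arcs has a connected component $G$.

We record two consequences of Lemma 5(a).

(I) *An active arc that borders a plain triangle has a rough end.* If the other triangle is twisted, then neither end is square and $\rho$ is nonzero at some end. If the other triangle is plain, then $\rho(X,Y)=-\rho(Y,X)\ne0$, and at most one end is square.

For the second consequence, let $X$ be rough and $Y$ round. Say that a twisted triangle with side $XY$ *agrees* with $XY$ if $\varepsilon=+1$ and $\rho(X,Y)\ge0$, or if $\varepsilon=-1$ and $\rho(X,Y)<0$.

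(II) *If such an arc $XY$ borders a twisted triangle, then some twisted triangle at $XY$ agrees with it.* This is clear if the two triangles are twisted with opposite signs. Otherwise $\rho(X,Y)=f+f'$ has the sign of the twisted triangle or triangles.

A rough node of $G$ has degree at least eight, by Lemma 5(c). At a square node the active arcs come in opposite pairs, by Lemma 5(a) and (b). At a round node the active arcs are exactly the sides of twisted triangles. So $G$ has minimum degree at least two.

A *corner* is a sector between consecutive active arcs at a node of $G$. It is either a corner of a twisted triangle, or it consists of plain triangles, in which case we call it *free*. We give each corner a weight.

| Corner | At a rough node | At any other node $Y$ |
|---|---|---|
| free | 45 | 90 if its angle is less than $\pi$, otherwise 180 |
| twisted triangle with no rough node | – | 60 |
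| twisted triangle with exactly one rough node $X$ | 0 if it agrees with both sides at $X$, otherwise 45 | 90 if it agrees with $XY$, otherwise 45 |
| twisted triangle with at least two rough nodes | 45 | 90 |

*Claim 1. The weights at each node of $G$ sum to at least 360.*

At a square node there are two corners of weight 180 or four of weight 90.

At a rough node $X$, Lemma 5(c) gives at least eight corners between an arc with $\rho(X,\cdot)\ge0$ and an arc with $\rho(X,\cdot)<0$. Each has weight 45.

Let $Y$ be round. It lies in $2k\ge6$ triangles. Write the weight of a twisted triangle at $Y$ as 60 plus a contribution from each side $YX$ with $X$ rough. The contribution is 15 if the triangle has two rough nodes. Otherwise it is 30 if the triangle agrees with $XY$, and $-15$ if it does not.

By (II), the contributions of an arc between two twisted triangles have a nonnegative sum. So the claim holds if all triangles at $Y$ are twisted. By (I) and (II), an arc between a twisted and a plain triangle contributes at least 15. Hence a maximal run of $\ell<2k$ consecutive twisted triangles has weight at least $60\ell+30$.

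Runs alternate with free corners. If there are at least two runs, the total is at least $4\cdot90$. Suppose there is one run. Then $\ell\ge2$ by Lemma 5(d).

- If $\ell\ge4$, the total is at least $270+90$.
- If $\ell\le3$, the free corner contains at least $k$ triangles and has weight 180. For $\ell=3$ the run has weight at least 210. For $\ell=2$, both outer arcs of the run end in rough nodes. If the middle arc does too, both triangles have two rough nodes. If it does not, each triangle has one rough node and agrees with its outer arc. Either way the run has weight 180.

This proves Claim 1.

*Claim 2. Over the corners of each face of $G$, the numbers $180-\text{weight}$ sum to at least 360.*

For a twisted triangle this holds because its weights sum to at most 180. Every other face has only free corners, and its boundary walk has length at least three. By (I), no two consecutive nodes of the walk are both non-rough, so there are at least two rough corners.

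A rough corner contributes 135, and no corner contributes a negative amount. So we may assume that there are exactly two rough corners, and the walk has length three or four. It suffices to find a non-rough corner with angle less than $\pi$, as it contributes the missing 90.

Regard nodes as unit vectors, and for consecutive nodes $U,X,U'$ of the walk put $D_X=\det(U,X,U')$. With a suitable orientation, the angle at $X$ is less than $\pi$ exactly if $D_X>0$. This holds at rough corners, because at least four opposite pairs of arcs are active there. For a walk of length three all determinants coincide, and we are done.

A walk of length four has the form $X,Y,X',Y'$ with $X,X'$ rough. None of $Y,X',Y'$ equals $\pm X$. At least four great circles of $T$ pass through $X$, so one of them avoids these three nodes. The arcs $YX'$ and $X'Y'$ do not cross that circle. Hence there is a linear function that vanishes at $X$ and is positive at $Y,X',Y'$. Apply it to the identity

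$$D_{X'}X+D_XX'=D_{Y'}Y+D_YY',$$

which is Cramer's rule for four vectors in three dimensions. The left side becomes positive, so $D_Y>0$ or $D_{Y'}>0$. This proves Claim 2.

Let $G$ have $n_0$ nodes, $n_1$ arcs and $n_2$ faces. It has $2n_1$ corners, so adding the two claims gives

$$180\cdot2n_1\ \ge\ 360\,n_0+360\,n_2 .$$

This contradicts $n_0-n_1+n_2=2$. □

**Theorem 7.** *The cells of a zonotope $Z$ form a polyhedral subdivision if and only if every irreducible factor of $Z$ of dimension at least three is inscribed in an ellipsoid. Both properties are equivalent to each of the conditions in Lemma 4.*

PROOF. By Lemma 4, the cells form a subdivision exactly if $Z$ has flat zones. A product has flat zones exactly if all its factors do. Segments and centrally symmetric polygons always have flat zones.

If a zonotope is inscribed in an ellipsoid, then by central symmetry the ellipsoid is centered at $0$. Let $B$ be its form. The ends $c(e)\pm z$ of an edge have equal norm, so $B(z,c(e))=0$, and the zones are flat.

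It remains to show that an irreducible $Z$ with flat zones and $d\ge3$ has a form adapted to all vertices, since then all vertices have the same norm. We use induction, starting from Lemma 6. Let $d\ge4$.

First, every vertex $v$ is plain. A chordless cycle of $\Gamma(v)$ of length less than $d$ spans an irreducible proper face of dimension at least three, so (4) holds by induction. The only other case is that $\Gamma(v)$ is itself a cycle $1,2,\dots,d$. By (2), the diagram of $Z/z_d$ is then the cycle $1,\dots,d-1$. Its entries are those of $\Gamma(v)$, except that the pair $d-1,1$ receives $a_{d-1,d}a_{d,1}$ and $a_{1,d}a_{d,d-1}$. Rescaling the directions and functionals does not affect (4). So condition (4) for $Z/z_d$, which holds by induction, is exactly condition (4) for $v$.

Second, let $v'=v-2z_i$ be a neighbor of $v$. On $\ker\varphi_i$, both $B_v$ and $B_{v'}$ are adapted to the same vertex of the irreducible zonotope $Z/z_i$. Scale them to agree there. In both forms, $z_i$ is orthogonal to $\ker\varphi_i$.

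Since $\Gamma(v)$ is connected, the edge $vv'$ lies in an irreducible 3-face. By Lemma 6 and uniqueness, the two forms are proportional on the direction space of this face. That space meets $\ker\varphi_i$ in a plane, so the factor is one. Hence the forms also agree on $z_i$, and $B_v=B_{v'}$. As the graph of $Z$ is connected, one form is adapted to all vertices. □

The restriction to dimension at least three is necessary. A generic centrally symmetric octagon has flat zones and is not inscribed in an ellipse.

## 5. Unimodular Zonotopes

We call $Z$ *unimodular* if, in suitable coordinates, its generators are multiples of the columns of a totally unimodular matrix. The lengths of the generators are arbitrary. This class is closed under taking faces and projections $Z/z$. It contains the *weighted graphical zonotopes*, which have a generator $w_{ab}(\mathbf e_a-\mathbf e_b)$ with $w_{ab}>0$ for each edge $ab$ of a graph. In particular, it contains every polymatroid base polytope that is a zonotope.

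**Theorem 8.** *The cells of a unimodular zonotope form a subdivision if and only if it is affinely equivalent to a product of single machine scheduling polytopes. For a weighted graphical zonotope, this means that every block of the graph is complete and has weights $w_{ab}=p_ap_b$ for a positive vector $p$ depending on the block.*

PROOF. Scheduling polytopes have flat zones by Section 1, and hence so do their products. Conversely, let $Z$ be irreducible and unimodular, with flat zones.

At a vertex $v$, let $\alpha_i$ be the signed column that points in the direction of $z_i$. By unimodularity, every column pointing in a direction of $R(v)$ is a $0/1$-combination of the $\alpha_i$. So adjacent indices $i,j$ span a hexagon with directions $\alpha_i,\ \alpha_i+\alpha_j,\ \alpha_j$.

The diagram has no triangle $i,j,k$, because the columns $\alpha_i+\alpha_j$, $\alpha_j+\alpha_k$, $\alpha_i+\alpha_k$ would give a minor of absolute value 2. The same holds for all iterated projections of $Z$. By (2), projecting along an index of degree at least three creates a triangle, and projecting along an index of a longer cycle shortens that cycle. So every diagram of $Z$ is a path.

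Let $n=d+1$. Identify $V$ with $\{x\in\mathbb R^n\mid\sum_jx_j=0\}$ so that, at one vertex, $\alpha_i=\mathbf e_{i+1}-\mathbf e_i$ in the order of the path. Say that a vertex has *order* $\sigma$ if its directions along its path are $\mathbf e_{\sigma(i+1)}-\mathbf e_{\sigma(i)}$.

Crossing the $i$th edge replaces $\alpha_i$ by $-\alpha_i$ and $\alpha_{i\pm1}$ by $\alpha_{i\pm1}+\alpha_i$. The other directions do not change. Consecutive indices remain adjacent: the pairs $i,i\pm1$ span the same hexagons as before, and

$$\varphi_{i\pm2}(\alpha_{i\pm1}+\alpha_i)=\varphi_{i\pm2}(\alpha_{i\pm1})\ne0.$$

So the new vertex has the order obtained by exchanging $\sigma(i)$ and $\sigma(i+1)$. It follows that every vertex has an order and every order occurs. The generators are therefore $w_{ab}(\mathbf e_a-\mathbf e_b)$ for all pairs $a,b$, with positive weights.

Fix $a,b$, and let $\varphi$ be the functional of this pair. For distinct $k,l\notin\{a,b\}$, a parallelogram with directions $ab$ and $kl$ gives $\varphi(\mathbf e_k-\mathbf e_l)=0$. A hexagon on $a,b,k$ gives

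$$\varphi\big(w_{ak}(\mathbf e_k-\mathbf e_a)+w_{bk}(\mathbf e_k-\mathbf e_b)\big)=0,$$

because the argument is the difference between the midpoint of an $ab$-edge and the center of the hexagon. Thus

$$\frac{w_{bk}}{w_{ak}+w_{bk}}=\frac{\varphi(\mathbf e_a-\mathbf e_k)}{\varphi(\mathbf e_a-\mathbf e_b)}$$

does not depend on $k$, and neither does $w_{ak}/w_{bk}$.

For $n\ge3$, the number $p_a:=\sqrt{w_{ab}w_{ak}/w_{bk}}$ is therefore independent of $b$ and $k$, and $p_ap_b=w_{ab}$. For $n=2$ such a vector $p$ exists trivially. By (1), the map $x_j\mapsto2p_j(x_j-P/2)$ takes the scheduling polytope for $p$ onto $Z$.

The irreducible factors of a graphical zonotope correspond to the blocks of the graph. By the above, a block with $n$ nodes must have $\binom n2$ edges, and the computation of the weights applies to it. □

For instance, take the complete graph on four nodes with $w_{13}\ne1$ and all other weights equal to one. Its zonotope has the same normal fan as the permutahedron. But $w_{13}/w_{23}\ne w_{14}/w_{24}$, so its cells overlap.

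## 6. Lower Bound for the Cells of Graphical Zonotopes

An algorithm could tolerate overlapping cells if each cell had a short linear description. We show that this also fails.

The *extension complexity* of a polytope is the least number of inequalities in a linear system that projects onto it. It does not increase when passing to a face. Göös, Jain and Watson [6, Thm. 1 and the subsequent remark] give an explicit family of bounded-degree graphs on $n$ nodes whose stable set polytopes have extension complexity $2^{\Omega(n/\log n)}$.

**Theorem 9.** *For infinitely many $d$, there is a bounded-degree graph whose graphical zonotope with unit weights has dimension $d$ and a cell of extension complexity $2^{\Omega(d/\log d)}$. Moreover, linear optimization over a given cell of a graphical zonotope is NP-hard.*

PROOF. Let $G$ be a graph on $n$ nodes. We build an acyclic digraph as follows. For each node $i$ of $G$, take two nodes and an arc $s_i\to t_i$. For each ordered pair $(i,j)$ of adjacent nodes, take a new node $r_{ij}$ and arcs $s_i\to r_{ij}\to t_j$.

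Let $Z$ be generated by the vectors $\mathbf e_b-\mathbf e_a$ for the $m$ arcs $a\to b$. Their sum $v$ is a vertex, since the digraph is acyclic. The faces $F\ni v$ are exposed by the vectors $h$ with $h(a)\le h(b)$ on all arcs. Call an arc *tight* if equality holds. Then

$$g:=v-c(F)=\sum_{a\to b\text{ tight}}(\mathbf e_b-\mathbf e_a).$$

We have $g(r_{ij})\le1$, with equality exactly if $h(s_i)=h(r_{ij})<h(t_j)$. So the equations $g(r_{ij})=1$, for all $r_{ij}$, define a face $\Phi$ of $v-Z_v$.

Suppose that $g\in\Phi$, and let $I=\{i\mid h(s_i)=h(t_i)\}$. This set is stable in $G$, since adjacent $i,j\in I$ would give

$$h(s_i)<h(t_j)=h(s_j)<h(t_i)=h(s_i).$$

Every stable set $I$ occurs. To obtain it, put $h(s_i)=h(t_i)=1$ for $i\in I$, put $h(s_i)=0$ and $h(t_i)=2$ for $i\notin I$, and put $h(r_{ij})=h(s_i)$.

If $\chi$ is the incidence vector of $I$, then

$$g(t_i)=\chi_i,\qquad g(s_i)=-\chi_i-\deg_G(i),\qquad g(r_{ij})=1 .$$

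So $\Phi$ is affinely isomorphic to the stable set polytope of $G$. For the graphs of [6], the digraph has bounded degree and $d=\Theta(n)$. This proves the lower bound.

Finally, maximize $\sum_ig(t_i)+(m+1)\sum g(r_{ij})$ over $v-Z_v$. The first sum lies in $[0,m]$ and the vertices are integral. So the optimum is attained on $\Phi$, and it determines the stability number of $G$. □

These zonotopes have $m=O(d)$ generators. As projections of an $m$-cube, they have extension complexity $O(d)$ themselves. A cell has at most $2^m$ vertices, so for bounded-degree graphs the exponent in Theorem 9 is optimal up to the logarithmic factor.

## 7. Decomposition Algorithm for Zonotopes with Flat Zones

Whenever the subdivision exists, it can be used algorithmically. In this section $z_1,\dots,z_m$ again denote all generators, one from each opposite pair, and $\varphi_i=\varphi_{z_i}$. The following algorithm is that of [8], with the $\varphi_i$ in place of the differences of half times. For inscribed zonotopes it traces the gradient flow of the support function, a kind of decomposition studied by Bungert et al. [4].

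**Algorithm 1:** Decomposition for zonotopes with flat zones

**input:** generators $z_i$, functionals $\varphi_i$, and a point $x\in Z$
**output:** a convex combination of vertices of $Z$ that equals $x$

1. Set $t:=1$ and $x^1:=x$.
2. While $x^t\ne0$:
   - $q^t:=\sum_i\operatorname{sgn}(\varphi_i(x^t))\,z_i$;
   - $\kappa_t:=\min\{\varphi_i(x^t)/\varphi_i(q^t)\mid\varphi_i(x^t)\ne0\}$;
   - $x^{t+1}:=x^t-\kappa_tq^t$ and $t:=t+1$.
3. Set $v:=\sum_i\delta_iz_i$. Here $\delta_i=\operatorname{sgn}\varphi_i(x)$ if this is nonzero, and otherwise $\delta_i=\pm1$ makes $\delta_iz_i$ lexicographically positive.
4. Return $\ \frac12v+\sum_t\frac{\kappa_t}2(2q^t-v)+\frac12\big(1-\sum_t\kappa_t\big)(-v)$.

**Theorem 10.** *Given $m$ generators spanning $\mathbb R^d$, one can decide with $O(m^3d)$ arithmetic operations whether the cells form a subdivision, and if so compute all $\varphi_i$. In that case, Algorithm 1 writes any $x\in Z$ as a convex combination of at most $d+1$ vertices with $O(md^2)$ operations.*

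PROOF. Fix a generator $z$, and group the other generators into classes that are parallel modulo $z$. In each class, choose signs so that all members point the same way modulo $z$, and add them up. Every midpoint of a $z$-edge is a signed sum of these class sums. Every class sum is half the difference of two such midpoints. So the class sums and the midpoints have the same span. Grouping and Gaussian elimination take $O(m^2d)$ operations for each $z$. With Lemma 4, this proves the first statement.

By the triangulation of Section 3, there is a chain $F_1\subsetneq\dots\subsetneq F_k$ of proper faces, with $0\le k\le d$, such that

$$x=\sum_{t=1}^k\mu_t\,c(F_t),\qquad\mu_t>0,\qquad\sum_t\mu_t\le1.$$

Let $k\ge1$. By Lemma 1(b), each $\varphi_i(c(F_t))$ is zero or has the sign of $\varphi_i(c(F_1))$. Hence $q^1=c(F_1)$ and $\kappa_1\ge\mu_1$. Equality is clear if $k=1$. Otherwise it is attained by a generator parallel to $F_2$ but not to $F_1$. By induction, $q^t=c(F_t)$ and $\kappa_t=\mu_t$ for all $t$, and the loop ends after $k$ iterations. Each iteration takes $O(md)$ operations.

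The point $v$ is a vertex of $Z$ that lies in every $F_t$, so each $2q^t-v$ is a vertex too. The output is thus a convex combination of at most $k+2$ vertices, and it equals $x$. If $k=d$, then $F_1=\{v\}$ and $2q^1-v=v$. So at most $d+1$ distinct vertices occur. □

## 8. Conclusions

The subdivision behind the algorithm of [8] requires much more than central symmetry of the faces. Apart from polygonal factors, it exists exactly for zonotopes inscribed in an ellipsoid. Among unimodular zonotopes, products of scheduling polytopes already exhaust it. We have not listed all inscribed zonotopes, which is the subject of the conjecture in [9].

An algorithm for other zonotopes must either handle overlapping cells, which can be intractable, or use different pieces. It would be interesting to know which zonotopes can be subdivided into polytopes with few facets, one for each vertex $v$ and contained in $(v+Z)/2$, if the vertices of the pieces need not be centers of faces.
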